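# Edgeworth expansions and a Berry–Esseen bound of order 1/N for smoothly weighted regression estimators with negatively associated innovations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the fixed design model $Y_{ni}=g(x_{ni})+\epsilon_{ni}$, let the errors be an absolutely summable linear filter of negatively associated innovations. The innovations are assumed to have bounded $p$th moments, a nondegenerate covariance matrix and covariance tails of order $q^{-\theta}$. For linear estimators with variance of order $1/N$ and weights that are smooth on the scale $N$, we prove Edgeworth expansions of every order for the distribution function. No Cramér condition, mixing condition or stationarity is required. If $p>r+2$, the remainder is $O(N^{-r/2})$ when $\theta>r$, and already when $\theta>r/2$ if the filtered weights are nonnegative. For bounds uniform over this class of errors, the exponent $r/2$ cannot be lowered. As a corollary, for stationary innovations with $p>4$ and $\theta>2$, and under mild conditions on the filter, one fixed kernel gives the Berry–Esseen bound $O(1/N)$. No weights on $N$ observations guarantee a better order.

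## 1. Introduction

Suppose that a function $g$ is observed with noise at nonrandom points,

$$Y_{ni}=g(x_{ni})+\epsilon_{ni},\qquad 1\le i\le n,\tag{1.1}$$

and that its value at $x$ is estimated by

$$g_n(x)=\sum_{i=1}^n w_{ni}Y_{ni},\qquad w_{ni}=w_{ni}(x).\tag{1.2}$$

Asymptotic normality of $g_n(x)$ was proved by Georgiev [7] for independent errors, by Roussas et al. [16] for strongly mixing errors, and by Tran et al. [19] for linear processes. Yang [21] gave a uniform rate for negatively associated errors. We study errors of the following form, which Liang and Li [15] treated for identically distributed innovations.

**(A1)** The vector $(\epsilon_{n1},\dots,\epsilon_{nn})$ is distributed as $(V_1,\dots,V_n)$, where $V_t=\sum_{j\in\mathbb Z}\psi_je_{t-j}$ and $\sum_j|\psi_j|\le C$. The $e_t$ are negatively associated, $Ee_t=0$, and $E|e_t|^p\le C$ for some $p>3$.

A family of random variables is *negatively associated* (NA) if any two bounded nondecreasing functions of disjoint finite subfamilies have nonpositive covariance. Nondecreasing functions of disjoint subfamilies are again NA; see Joag-Dev and Proschan [12]. Many standard examples, such as multinomial and hypergeometric vectors, are lattice valued.

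Liang and Li [15] showed that suitable weights give the Berry–Esseen bound $O(n^{-1/4}(\log n)^{3/4})$. They assumed third moments, exponentially decaying covariances and a tail condition on the filter. Their result raises the question of how accurate the approximation can be made by choosing the weights.

For unweighted sums with exponentially decaying covariances, the order $n^{-1/2}$ is known up to logarithms. See Birkel [2] for positive association, Bulinski [4] for both signs, and Wiroonsri [20] for $L^1$ bounds. For functions of independent innovations, Jirak [10] obtains $n^{-1/2}$ under weak conditions. Going below $n^{-1/2}$ requires control of the fine structure of the distribution. The expansions of Götze and Hipp [8] and Lahiri [14] obtain it from mixing and a conditional Cramér condition, and those of Fernando and Liverani [6] from spectral assumptions. Jirak, Wu and Zhao [11] relate it to a characteristic of the high frequencies. None of these properties is part of the NA model.

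Coefficients can also provide this control. For independent summands the idea appears in Albers, Bickel and van Zwet [1], and Klartag and Sodin [13] showed that most coefficient vectors give the rate $1/n$. Bobkov, Chistyakov and Götze [3] extended this to certain dependent vectors, up to a logarithm. A typical coefficient vector, however, does not define a consistent estimator.

In this paper we prove Edgeworth expansions of all orders for $g_n(x)$, for smooth weights and nondegenerate NA innovations with enough moments and polynomially decaying covariances. For nonnegative filtered weights we find the critical decay exponent at every order. For stationary innovations with more than four moments and covariance tails $O(q^{-\theta})$, $\theta>2$, we answer the question above: under mild conditions on the filter, the best order that a choice of weights can guarantee is $1/n$. To our knowledge, no Edgeworth expansion of the distribution function was previously available for NA variables under covariance conditions alone.

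The main new step is Lemma 3.5. A smooth sequence of coefficients that tends to zero stays near every small level for a long time. At each level, negative association gives a one-sided bound for the density of the estimator at the corresponding resolution. Esseen's smoothing argument then carries the error bound from one resolution to the next.

Section 2 states the results and Section 3 the lemmas. The results are deduced in Section 4, and the lemmas are proved in Section 5.

The letters $C,c$ stand for positive constants that do not depend on $n$. We write $\|\cdot\|$ for the supremum norm, $\Delta b_i=b_{i+1}-b_i$, $\kappa_k$ for the $k$th cumulant, and $\chi_z(y)=\max\{-z,\min\{y,z\}\}$.

## 2. The main results

For $q>0$ put $u(q)=\sup_j\sum_{i:|i-j|\ge q}|\mathrm{Cov}(e_i,e_j)|$. Let $\sigma_n^2=\mathrm{Var}\,g_n(x)$, and set $w_{ni}=0$ for $i\notin\{1,\dots,n\}$. Two more assumptions are needed.

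**(A2)** For some $\theta>0$, $u(q)\le Cq^{-\theta}$. Also $\mathrm{Var}(\sum b_ie_i)\ge c\sum b_i^2$ for all finite sums.

**(A3)** For some $N=N(n)\to\infty$ we have $\sigma_n^2\ge c/N$ and

$$\sum_{i\in\mathbb Z}|\Delta^kw_{ni}|\le C_kN^{-k},\qquad k=0,1,2,\dots\tag{2.1}$$

The basic example has $x_{ni}=i/n$ and

$$w_{ni}=\frac1{N}K\Big(\frac{x_{ni}-x}{h_n}\Big),\qquad N=nh_n\to\infty,\quad h_n<\min\{x,1-x\},\tag{2.2}$$

where $K\in C^\infty(\mathbb R)$ vanishes outside $[-1,1]$ and $\int K=1$.

Define

$$S_n=\frac{g_n(x)-Eg_n(x)}{\sigma_n},\qquad t_{nl}=\sum_j\psi_jw_{n,l+j},\qquad \alpha_n=N\sup_l\max\{-t_{nl},0\}.$$

We call the $t_{nl}$ the filtered weights. Always $\alpha_n\le C$, and $\alpha_n=0$ if they are nonnegative. For an integer $r\ge1$ with $r+2<p$, define polynomials $\pi_j$ by

$$\sum_{j\ge0}\pi_j(s)z^j=\exp\Big\{\sum_{k=3}^{r+1}\frac{\kappa_k(S_n)(\mathrm is)^k}{k!}z^{k-2}\Big\}.$$

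The Edgeworth approximation $\Phi_{n,r}$ vanishes at $-\infty$ and has Fourier–Stieltjes transform $\varphi_r(s)=\mathrm e^{-s^2/2}\sum_{j<r}\pi_j(s)$. Thus $\Phi_{n,1}$ is the standard normal distribution function $\Phi$, and

$$\Phi_{n,2}(y)=\Phi(y)+\tfrac16\kappa_3(S_n)(1-y^2)\Phi'(y).\tag{2.3}$$

**Theorem 2.1.** *Assume (A1)–(A3), and let $r\ge1$ be an integer with $p>r+2$. For every $\varepsilon>0$,*

$$\sup_y|P(S_n\le y)-\Phi_{n,r}(y)|\le C\big\{N^{-r/2}+N^{\varepsilon-\theta}+\alpha_n^{1/2}N^{\varepsilon-\theta/2}\big\}.$$

*The constant depends only on $r,\varepsilon,p,\theta$ and the constants in (A1)–(A3). In particular, the bound is $O(N^{-r/2})$ if $\theta>r$, or if $\theta>r/2$ and $\alpha_n=0$.*

**Corollary 2.1.** *Assume (A1), (A2) and $\sum\psi_j\neq0$, and use the weights (2.2). Suppose that one of the following holds:*

*(i) $K\ge0$ and all $\psi_j\ge0$;*

*(ii) $K(z)=c\exp\{-1/(1-z^2)\}$ on $(-1,1)$, and $\psi_j$ decays exponentially.*

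*If $p>r+2$ and $\theta>r/2$, then*

$$\sup_y|P(S_n\le y)-\Phi_{n,r}(y)|=O(N^{-r/2}).$$

*If $p>4$ and $\theta>1$, then*

$$\sup_{y\ge0}|P(|S_n|\le y)-(2\Phi(y)-1)|=O(1/N).\tag{2.4}$$

**Corollary 2.2.** *Assume (A1) and (A2) with $p>4$ and $\theta>2$. Let $\{e_t\}$ be strictly stationary, $\sum\psi_j\ne0$ and $\sum|j|^{1/2}|\psi_j|<\infty$. Use the weights (2.2) with $\int K^3=0$. Then*

$$\sup_y|P(S_n\le y)-\Phi(y)|=O(1/N).$$

The next theorem gives lower bounds. Part (a) is a known phenomenon (cf. [13]), and its short proof is included for completeness.

**Theorem 2.2.** *(a) Let the errors be independent symmetric signs. For any nonzero weight vector with at most $N$ nonzero entries, $\sup_y|P(S_n\le y)-\Phi(y)|\ge c/N$.*

*(b) Let $\theta>0$ and $r\ge1$. Suppose that the weights satisfy (2.1) and $N\sum_i w_{ni}^2\ge c$, and take $V_t=e_t$. For each large $n$ there is a strictly stationary NA sequence with symmetric law such that*

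$$\sup_y|P(S_n\le y)-\Phi_{n,r}(y)|\ge cN^{-\theta}.$$

*Assumptions (A1)–(A3) hold for every $p$, with constants independent of $n$.*

**Remark 2.1.** (a) Kernels with $\int K^3=0$ are easy to find. Take a smooth symmetric density $K_0$ supported in $[-1,1]$ and put $K(z)=2K_0(z)-\lambda K_0(\lambda z)$. Then $\int K^3$ is positive at $\lambda=1$ and tends to $-\infty$ as $\lambda\to\infty$, so it vanishes for some $\lambda>1$. This kernel depends on neither the filter nor the innovations.

(b) A constant bandwidth gives weights of order $1/n$, as in the corollaries of [15], and Corollary 2.2 then gives $O(1/n)$. Our decay conditions on $u$ and $\psi$ are weaker than those used there. We require more moments, stationarity and nondegeneracy.

(c) For a stationary NA sequence, the second part of (A2) is equivalent to $\sum_j\mathrm{Cov}(e_0,e_j)>0$, because the off-diagonal covariances are nonpositive.

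(d) Some condition such as (2.1) is necessary. With $N$ equal weights and independent signs, $S_n$ has atoms of order $N^{-1/2}$.

(e) The innovations in Theorem 2.2(b) depend on $n$, so it concerns bounds that are uniform over the class, as Theorem 2.1 is. In that sense the remainder $N^{-r/2}$ requires $\theta\ge r/2$, while (2.4) and Corollary 2.2 require $\theta\ge1$. We do not settle the endpoint $\theta=r/2$, or the range $1\le\theta\le2$ in Corollary 2.2. The bias and the estimation of $\sigma_n$ are not considered.

## 3. Some preliminary lemmas

The assumptions of Theorem 2.1 are in force. For fixed $n$, truncate the filter to $|j|\le M$ and let $M\to\infty$. Then $S_n$ converges in $L^p$ and $(t_{nl})$ converges in $\ell^1$. Our constants will not depend on $M$, so we may suppose that the filter is finite. Then $S_n$ is distributed as the finite sum

$$W=\sum_ia_ie_i,\qquad a_i=t_{ni}/\sigma_n .$$

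Let $F$ and $\varphi$ be its distribution function and characteristic function. By (A3),

$$\sum_i|\Delta^ka_i|\le C_kN^{1/2-k},\qquad |\Delta^ka_i|\le C_kN^{-1/2-k},\qquad a_i\ge-C\alpha_nN^{-1/2}.\tag{3.1}$$

If $\mathbb Z$ is partitioned into intervals $I$ of length $d\le N$, it follows that

$$\sum_I\max_{i\in I}|a_i|\le d^{-1}\sum_i|a_i|+\sum_i|\Delta a_i|\le CN^{1/2}/d.\tag{3.2}$$

Let $\beta=\min\{\theta,p/2-1\}$ and $B=15(\theta+p)$. Fix $\gamma>0$, sufficiently small in terms of $p,\theta,r$, and put

$$R=N^\gamma,\qquad m=\lfloor NR^{-15}\rfloor,\qquad \omega_l=R^{-4-l},\qquad \tau=R^BN^{-\beta}.$$

Fix an integer $L\ge r+4$ with $\gamma L\ge\theta$, so that $R^{-L}\le N^{-\theta}$. Constants may depend on $\gamma$ and $L$, and $N$ is assumed large. Set

$$\bar e_i=\chi_{\sqrt m}(e_i)-E\chi_{\sqrt m}(e_i),\qquad \bar W=\sum_i a_i\bar e_i .$$

Choose even real Schwartz functions $\rho$ and $\tilde\rho$ as follows. The function $\rho$ is a probability density whose Fourier transform vanishes outside $[-1,1]$. The Fourier transform of $\tilde\rho$ equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Write $\rho_\omega(y)=\omega^{-1}\rho(y/\omega)$, and similarly for $\tilde\rho$. The low and high frequency parts of a bounded function $f$ are

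$$\mathcal Lf=f*\tilde\rho_{\omega_0},\qquad \mathcal Hf=f-\mathcal Lf .$$

The first lemma is a form of Esseen's smoothing inequality.

**Lemma 3.1.** *If $f$ is bounded and $f(y)+My$ is nondecreasing, where $M\ge0$, then $\|f\|\le2\|f*\rho_\omega\|+CM\omega$ for all $\omega>0$.*

**Lemma 3.2.** *Fix $A>0$. If $N^{-A}\le v\le1/R$, there is an interval of at least $N/R$ integers on which $N^{1/2}a_i=\pm v(1+O(R^{-1/2}))$, with constant sign.*

**Lemma 3.3.** *(a) For each $k\ge3$, $|\kappa_k(\bar W)|\le C_k(N^{1-k/2}+\tau)$. Also $E|W-\bar W|\le C\tau$, and $|\kappa_k(W)-\kappa_k(\bar W)|\le C\tau$ for $k\le p$.*

*(b) If $\{e_t\}$ is strictly stationary and $\beta>1$, then $|\kappa_3(W)|\le C(|\sum a_i^3|+1/N)$.*

**Lemma 3.4.** *For $|s|\le2R^4$,*

$$|\varphi(s)-\varphi_r(s)|\le C|s|\big(N^{-r/2}\mathrm e^{-s^2/8}+\tau\big).$$

**Lemma 3.5.** *If $l\ge1$ and $\omega_l\ge N^{-\theta}/R$, then*

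$$\|\mathcal HF*\rho_{\omega_l}\|\le C\big(\tau+R^B\alpha_nN^{-\theta}/\omega_l\big).$$

## 4. Proofs of the main results

*Proof of Theorem 2.1.* Put $\omega^*=N^{-\theta}+\alpha_n^{1/2}N^{-\theta/2}$. Since $\gamma$ is small, $\omega^*<\omega_0$. Choose $l\ge1$ with $\omega_l\le\omega^*<R\omega_l$. The cumulants entering $\Phi_{n,r}$ are bounded, so $\|\Phi_{n,r}'\|\le C$. By Lemma 3.1,

$$\|F-\Phi_{n,r}\|\le2\|\mathcal L(F-\Phi_{n,r})\|+2\|\mathcal H\Phi_{n,r}\|+2\|\mathcal HF*\rho_{\omega_l}\|+C\omega^*.$$

Fourier inversion and Lemma 3.4 give

$$\|\mathcal L(F-\Phi_{n,r})\|\le C\int_{|s|\le2R^4}\frac{|\varphi(s)-\varphi_r(s)|}{|s|}\,ds\le C(N^{-r/2}+R^4\tau).$$

Next, $\|\mathcal H\Phi_{n,r}\|\le C\int_{|s|\ge R^4}|\varphi_r(s)|\,ds$, which is smaller than any power of $N$. Lemma 3.5 bounds the third term by $C(\tau+R^{B+1}\omega^*)$. Hence

$$\|F-\Phi_{n,r}\|\le CN^{-r/2}+CR^{B+4}(N^{1-p/2}+\omega^*).$$

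It remains to take $(B+4)\gamma\le\min\{\varepsilon,(p-2-r)/2\}$. □

*Proof of Corollary 2.1.* The weights (2.2) satisfy (2.1). With $\Psi=\sum\psi_j$,

$$\sum_l|t_{nl}-\Psi w_{nl}|\le C\sum_j|\psi_j|\min\{1,|j|/N\}\to0.\tag{4.1}$$

Both $t_{nl}$ and $w_{nl}$ are $O(1/N)$, so $N\sum_l t_{nl}^2\to\Psi^2\int K^2$. Together with (A2), this proves (A3).

In case (i), $\alpha_n=0$. In case (ii) we may assume $\Psi>0$, after changing the signs of $\psi$ and $e$ if necessary. With $z=(l-nx)/N$, we have $Nt_{nl}=\sum_j\psi_jK(z+j/N)$. The terms with $|j|>N^{1/2}$ contribute $O(N^{-\theta})$. So do the other terms, if $K\le N^{-\theta}$ at all their arguments. Otherwise all those arguments lie in an interval of length $2N^{-1/2}$ on which $|(\log K)'|\le C\log^2N$. On that interval $K$ is constant up to a factor $1+o(1)$, and the terms have a positive sum. Thus $\alpha_n=O(N^{-\theta})$.

Theorem 2.1 now gives the first assertion. For (2.4), take $r=2$ and note that the correction in (2.3) is even. □

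*Proof of Corollary 2.2.* Assumption (A3) holds as above, and (4.1) is now $O(N^{-1/2})$. A Riemann sum gives $\sum_l w_{nl}^3=N^{-2}\int K^3+O(N^{-3})$. Therefore $\sum_l t_{nl}^3=O(N^{-5/2})$ and $\sum a_i^3=O(1/N)$. Lemma 3.3(b) gives $\kappa_3(S_n)=O(1/N)$. Apply Theorem 2.1 with $r=2$, and use (2.3). □

*Proof of Theorem 2.2.* For a fixed $\zeta\in C_c^\infty(\mathbb R)$ with Fourier transform $\hat\zeta$, integration by parts gives

$$\Big|\int\zeta(s)(\varphi(s)-\varphi_r(s))\,ds\Big|\le\|F-\Phi_{n,r}\|\int|\hat\zeta'|.\tag{4.2}$$

(a) Here $\varphi(s)=\prod\cos(a_is)$, $\sum a_i^2=1$ and $\sum a_i^4\ge1/N$. Since $\log\cos z\le-z^2/2-z^4/12$ for $|z|\le1$, we have $\mathrm e^{-s^2/2}-\varphi(s)\ge cs^4/N$ on $[-1,1]$. Use (4.2) with $r=1$ and a nonzero $\zeta\ge0$ supported there.

(b) Let $\xi_t$ be independent standard normal variables. Put $M=\lfloor c_0N\rfloor$, where $c_0$ is a small constant, and $\delta=M^{-\theta}$. With $h(z)=2z+\sin z$, define

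$$X_t=M^{-1/2}\sum_{j=1}^M\xi_{t+j},\qquad e_t=\xi_t-\delta M^{-1/2}h(X_t).$$

This sequence is stationary and symmetric, and its moments are bounded uniformly in $n$. If $0<t-t'\le M$, then for any two configurations $\xi',\xi$,

$$\langle\nabla e_{t'}(\xi'),\nabla e_t(\xi)\rangle=-\frac\delta Mh'(X_{t'}(\xi'))+\frac{\delta^2(M-t+t')}{M^2}h'(X_{t'}(\xi'))h'(X_t(\xi)).$$

As $1\le h'\le3$, this lies in $[-3\delta/M,0]$ when $\delta\le1/9$. The inner product is zero if $t-t'>M$.

We use the Gaussian covariance identity (see [9]). For smooth functions with bounded gradients and an independent copy $\tilde\xi$ of $\xi$, it states that

$$\mathrm{Cov}(f_1(\xi),f_2(\xi))=\int_0^1E\big\langle\nabla f_1(\xi),\nabla f_2(v\xi+\sqrt{1-v^2}\,\tilde\xi)\big\rangle\,dv .$$

By the chain rule, smooth nondecreasing Lipschitz functions of disjoint sets of the $e_t$ have nonpositive covariance. By approximation, $\{e_t\}$ is NA. The identity also gives $u(q)\le6\delta$ for $q\le M$ and $u(q)=0$ for $q>M$. Since $\mathrm{Var}\,e_t\ge1$, (A1)–(A3) follow.

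Put $b_t=w_{nt}/(\sum_i w_{ni}^2)^{1/2}$, $Z=\sum b_t\xi_t$ and $r_t=\mathrm{Cov}(Z,X_t)$. The $b_t$ satisfy the first two bounds in (3.1). Hence $\sum b_te_t-Z$ has $L^2$ norm $O(\delta)$. Also

$$E[\mathrm e^{\mathrm isZ}h(X_t)]=\mathrm i\,\mathrm e^{-s^2/2}\big(2sr_t+\mathrm e^{-1/2}\sinh(sr_t)\big).$$

Expand to first order in $\delta$ and normalize the variance. For some real $\lambda_n$, uniformly in $|s|\le1$, this gives

$$\mathrm e^{s^2/2}\varphi(s)=1+\lambda_ns^2+\delta H(s)+O(\delta^2),\qquad H(s)=(\mathrm eM)^{-1/2}s\sum_tb_t\sinh(sr_t).$$

Fix an even $k>3r$. We have $r_t=M^{1/2}(b_t+O(c_0N^{-1/2}))$. Hölder's inequality gives $\sum b_t^k\ge(\sum|b_t|)^{2-k}\ge cN^{1-k/2}$. For $c_0$ small enough, it follows that

$$H^{(k)}(0)=k(\mathrm eM)^{-1/2}\sum_tb_tr_t^{k-1}\ge c.$$

Since $|H^{(k+1)}|\le C$ on $[-1,1]$, we have $H^{(k)}\ge c$ on a fixed neighbourhood of zero. Take a nonzero smooth $\zeta_0\ge0$ supported there, and use $\zeta(s)=\mathrm e^{s^2/2}\zeta_0^{(k)}(s)$ in (4.2). Polynomials of degree less than $k$, including $\mathrm e^{s^2/2}\varphi_r(s)$, integrate to zero against $\zeta_0^{(k)}$. The left side of (4.2) is therefore $\delta\int\zeta_0H^{(k)}+O(\delta^2)\ge cN^{-\theta}$. □

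## 5. Proofs of lemmas

**Lemma 5.1** (Shao [17]). *For finitely many centered NA variables $X_i$, real numbers $b_i$ and $k\ge2$,*

$$E\Big|\sum b_iX_i\Big|^k\le C_k\Big\{\sum E|b_iX_i|^k+\Big(\sum b_i^2EX_i^2\Big)^{k/2}\Big\}.$$

Signed coefficients are covered by treating their positive and negative parts separately.

**Lemma 5.2.** *Let the $X_i$ be square integrable and NA. Let $f_1,f_2$ be functions of the variables in disjoint finite index sets $I_1,I_2$.*

*(a) (Bulinski and Shabanovich [5]) If $f_1,f_2$ have coordinatewise Lipschitz constants $\ell_i,\ell_j'$, then*

$$|\mathrm{Cov}(f_1,f_2)|\le\sum_{i\in I_1}\sum_{j\in I_2}\ell_i\ell'_j|\mathrm{Cov}(X_i,X_j)|.$$

*(b) Let $f_1$ be nondecreasing and $\ell$-Lipschitz in each coordinate. Let $f_2$ be bounded, with $f_2+\ell'\sum_{j\in I_2}x_j$ nondecreasing for some $\ell'\ge0$. Then*

$$\mathrm{Cov}(f_1,f_2)\le\ell\ell'\sum_{i\in I_1}\sum_{j\in I_2}|\mathrm{Cov}(X_i,X_j)|.$$

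*Proof of (b).* Let $\Sigma_1,\Sigma_2$ be the sums of the variables over $I_1,I_2$. Apply negative association to the pairs $(f_1,f_2+\ell'\Sigma_2)$ and $(\ell\Sigma_1-f_1,\Sigma_2)$. This gives $\mathrm{Cov}(f_1,f_2)\le-\ell'\mathrm{Cov}(f_1,\Sigma_2)\le-\ell\ell'\mathrm{Cov}(\Sigma_1,\Sigma_2)$. □

The $\bar e_i$ are NA, and by part (a) their covariance coefficient is at most $u$.

In the next lemma, either $X_i=\bar e_i$ and $k$ is any positive integer, or $X_i=e_i$ and $k\le p$. For $1\le d\le N$, a *$d$-form* is a finite sum $\sum b_iX_i$ with $|b_i|\le1$ and $\sum|b_i|\le d$. Put

$$\mu_k(d)=d^{1-p/2}(N/d)^{(k-p)_+/2}.$$

This is nondecreasing in $k$, and $\mu_j(d)\mu_k(d)\le\mu_{j+k}(d)$.

**Lemma 5.3.** *(a) Let $d^{1/2}U$ be a $d$-form. For fixed $A>0$ and all $z\ge1$,*

$$E[|U|^k;|U|>z]\le C(z^{-A}+\mu_k(d)).$$

*(b) Let $d$ be a power of two, and let $U_1,\dots,U_k$ be $d$-forms. Suppose that each is supported on one side of a given half-integer and that both sides occur. Then their joint cumulant is $O(\mathcal C_k(d))$, where*

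$$\mathcal C_k(d)=\begin{cases}d^\lambda,& k/2-\beta<1,\\ dN^{k/2-1-\beta+\gamma},& k/2-\beta\ge1.\end{cases}$$

*In the first case, $\lambda$ is any fixed number with $(k/2-\beta)_+<\lambda<1$.*

*Proof.* (a) Write $X_i=X_i'+X_i''$, where $X_i'=\chi_{\sqrt d}(X_i)-E\chi_{\sqrt d}(X_i)$, and correspondingly $U=U'+U''$. Both families are centered and NA. By Lemma 5.1, every moment of $U'$ is bounded. Moreover, $E|X_i''|^k\le Cd^{(k-p)/2}$ if $k\le p$, and $E|X_i''|^k\le CN^{(k-p)/2}$ otherwise. Lemma 5.1, or the triangle inequality if $k=1$, gives $E|U''|^k\le C\mu_k(d)$. Now use

$$|U|^k1(|U|>z)\le2^k\big\{|U'|^k1(|U'|>z/2)+|U''|^k\big\}.$$

(b) First take $k$ forms that are all $D$-forms, with $D\le N$. Suppose they fall into two nonempty groups whose supports are at distance at least $2^{-k}D$. Divide each form by $D^{1/2}$ and apply $\chi_z$.

By (a), clipping changes a mixed moment of order $j$ by at most $C(z^{-A}+\mu_j(D))$, and these moments are at most $C(1+\mu_j(D))$. The moment–cumulant formula and the two properties of $\mu$ show that the joint cumulant changes by at most $C(z^{-A}+\mu_k(D))$.

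Next make the two groups of clipped variables independent, preserving the law of each group. By Lemma 5.2(a), a moment of order $j$ changes by at most $Cz^jD^{-\theta}$. The joint cumulant becomes zero, so it was $O(z^kD^{-\theta})$. Take $z=D^{\varepsilon'/k}$ and $A$ large. For every $\varepsilon'>0$, the cumulant of the original forms is then at most

$$CD^{k/2}\big(D^{\varepsilon'-\theta}+\mu_k(D)\big)\tag{5.1}$$

in absolute value.

In the general case, number the integers on each side of the cut by $1,2,\dots$, moving outwards. Split each form into pieces. Piece $j$ uses the numbers in $[2^j,2^{j+1})$ if $2^j<d$, and all numbers at least $d$ if $2^j=d$. It is a $2^j$-form.

Expand the cumulant multilinearly. At most $(j+1)^k$ terms have largest piece index $j$. Fix one such term and a side on which that index occurs. If $j\ge k$, one of the indices $j-k,\dots,j-1$ is unused on that side. This leaves a gap of length at least $2^{j-k}$, with pieces on both sides of it. If $j<k$, the original cut provides the required separation. Thus (5.1) applies with $D=2^j$.

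If $k/2-\beta<1$, then $k<p$ and (5.1) is at most $CD^{k/2-\beta+\varepsilon'}$. Otherwise it is at most $CDN^{k/2-1-\beta+\varepsilon'}$. Sum over $j$, with $\varepsilon'$ small. □

*Proof of Lemma 3.1.* Choose $b$ with $\int_{-b}^b\rho\ge3/4$. If $f(y)\ge0$, then $f\ge f(y)-2bM\omega$ on $[y,y+2b\omega]$. Hence

$$(f*\rho_\omega)(y+b\omega)\ge\tfrac34f(y)-2bM\omega-\tfrac14\|f\|.$$

If $f(y)<0$, use $[y-2b\omega,y]$ in the same way. Taking the supremum over $y$ proves the lemma. □

*Proof of Lemma 3.2.* Put $b_i=N^{1/2}a_i$. Since $1=EW^2\le C\sum a_i^2$, (3.1) gives $\max|b_i|\ge c>v$. Let $i_0$ be the last index with $|b_{i_0}|\ge v$. Put $d=\lfloor NR^{-1/2}\rfloor$, and fix $k\ge2$ with $R^{-k/2}\le N^{-A}$.

For $i\ge i_0$, consider the Newton polynomial $\Pi(z)=\sum_{\nu<k}\binom z\nu\Delta^\nu b_i$. For integers $0\le j\le kd$,

$$|b_{i+j}-\Pi(j)|\le\binom jk\sup|\Delta^kb|\le C(d/N)^k\le Cv .$$

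So $|\Pi|\le Cv$ at $d,2d,\dots,kd$. By interpolation, the coefficients of $z\mapsto\Pi(dz)$ are $O(v)$. Consequently

$$|b_{i+1}-b_i|=|\Pi(1)-\Pi(0)|\le Cv/d,\qquad i\ge i_0 .$$

Since $|b_{i_0}|\ge v>|b_{i_0+1}|$, the interval $i_0\le i\le i_0+N/R$ has the required property. □

*Proof of Lemma 3.3.* (a) Let $N'$ be the largest power of two not exceeding $N$. We assemble $\bar W$ from its summands by successive joins. First join neighbouring dyadic intervals of equal length $d=1,2,\dots,N'/2$. Then add the intervals of length $N'$ from left to right, assigning the scale $d=N'$ to these joins.

When two sums are joined, the change in the total $k$th cumulant is a linear combination of joint cumulants involving both sums. Let $I$ be the interval on the right. By (3.1), the left sum is $CN^{-1/2}$ times a $d$-form. The right sum is $\max_I|a_i|$ times a $d$-form. By Lemma 5.3(b), the change is at most $CN^{-(k-1)/2}\max_I|a_i|\,\mathcal C_k(d)$. By (3.2), the joins at scale $d$ contribute at most

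$$CN^{1-k/2}\,\mathcal C_k(d)/d.\tag{5.2}$$

The individual summands contribute at most $CN^{1-k/2+(k-p)_+/2}$. Summing over $d$ proves the first assertion.

Put $D=W-\bar W$. The variables $e_i-\bar e_i$ are centered and NA, with $j$th absolute moment at most $Cm^{(j-p)/2}$ for $j\le p$. Lemma 5.1 and (3.1) give

$$E|D|^j\le CNm^{-p/2}\le C\tau/R$$

for integers $1\le j\le p$. They also show that all moments of $\bar W$ are bounded. For $2\le k\le p$,

$$|W^k-\bar W^k|\le C\big\{|D|^k+R|D|+D^2+\bar W^{2k-2}1(|\bar W|^{k-1}>R)\big\}.$$

The right side has expectation $O(\tau)$. This compares the moments, and hence the cumulants.

(b) Use the same joins for $W$, with $k=3$. As $\beta>1$, we may take $\mathcal C_3(d)=d^{1/2}$. By (5.2), the joins at scale $N'$ contribute $O(1/N)$. The individual summands contribute $\kappa_3(e_0)\sum a_i^3$.

Consider the join that forms a dyadic interval $I$ of length $2d\le N'$. If all coefficients were $1$, its contribution would be a number $z_d=O(d^{1/2})$, independent of $I$ by stationarity. Replace the $a_i$ on $I$ by a constant whose cube is the average of the $a_i^3$. By multilinearity and Lemma 5.3(b), the actual contribution is

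$$\frac{z_d}{2d}\sum_{i\in I}a_i^3+O\Big(N^{-1}d^{1/2}\sum_{i\in I}|\Delta a_i|\Big).$$

The sum over $I$ is $O(d^{-1/2}|\sum a_i^3|+d^{1/2}N^{-3/2})$. Summing over dyadic $d$ completes the proof. □

*Proof of Lemma 3.4.* We use a variant of the differential equation method of Tikhomirov [18]. By conjugation, it suffices to consider $0\le s\le2R^4$. Let $\bar\varphi$ be the characteristic function of $\bar W$.

Partition $\mathbb Z$ into consecutive intervals $I_j$ of length $m$. Put

$$U_j=\sum_{i\in I_j}a_i\bar e_i,\qquad Z_{j,k}=\sum_{|j'-j|\le k}U_{j'},\qquad \delta_j=m^{1/2}\max_{I_j}|a_i|,\qquad\delta=(m/N)^{1/2}.$$

Then $\delta_j\le C\delta$, $\sum\delta_j\le C/\delta$ and $s\delta\le R^{-3}$. By Lemma 5.1, $U_j$ is $O(\delta_j)$ in every $L^q$ with $q<\infty$. Define

$$A_{j,1}=\chi_{R\delta_j}(U_j)-E\chi_{R\delta_j}(U_j),\qquad A_{j,k+1}=(A_{j,k}-EA_{j,k})(1-\mathrm e^{-\mathrm isZ_{j,k}}).$$

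Markov's inequality with a high moment gives $\sum_jE|U_j-A_{j,1}|\le CR^{-L}$. For $k\le L+1$, induction and Hölder's inequality give the following bounds in every such $L^q$:

$$A_{j,k}=O(\delta_j(s\delta)^{k-1}),\qquad \partial_s^dA_{j,k}=O(\delta_j\delta^d)\quad(d\ge0).\tag{5.3}$$

Also $|A_{j,k}|\le CR\delta_j$. Since $Rs\delta\le1$, the variable $A_{j,k}$ is $C\delta_jm^{-1/2}$-Lipschitz in each $\bar e_i$. It involves only the intervals $I_{j'}$ with $|j'-j|<k$.

By the definition,

$$E[A_{j,k}\mathrm e^{\mathrm is\bar W}]=\bar\varphi(s)EA_{j,k}+E[A_{j,k+1}\mathrm e^{\mathrm is\bar W}]+E[(A_{j,k}-EA_{j,k})\mathrm e^{\mathrm is(\bar W-Z_{j,k})}].$$

Lemma 5.2(a) bounds the last term by $C\delta_j\delta s\,u(m)$. Sum over $k\le L$ and over $j$, and use (5.3) for $A_{j,L+1}$. With $\eta=R^4m^{-\theta}$, we obtain

$$\bar\varphi'(s)=\Lambda(s)\bar\varphi(s)+O(\eta),\qquad\Lambda(s)=\mathrm i\sum_j\sum_{k=2}^LEA_{j,k}.\tag{5.4}$$

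Here $\Lambda(0)=0$ and $|\Lambda^{(d)}|\le C_d\delta^{d-1}$ for $d\ge1$.

On a fixed interval $[0,c]$ we have $|\bar\varphi|\ge1/2$. There $\bar\varphi'/\bar\varphi-\Lambda$ is $O(\eta)$ and has bounded derivatives of every order. Fix $k>L$ so large that $\eta^{-L/k}\le R$. Evaluate the Taylor polynomial of degree $k-1$ of this function at the first $k$ multiples of $\eta^{1/k}$. Interpolation shows that its $d$th derivative at zero is $O(\eta^{1-d/k})$. Since $R\eta\le C\tau$,

$$\Lambda^{(d)}(0)=\mathrm i^{d+1}\kappa_{d+1}(\bar W)+O(\tau),\qquad1\le d\le L.\tag{5.5}$$

In particular, $\Lambda(s)=-s+O(\tau s+\delta s^2)$, so $\mathrm{Re}\,\Lambda(s)\le-s/2$.

Put $\Gamma(s)=\int_0^s\Lambda$. Solving (5.4) and using $E|W-\bar W|\le C\tau$ gives

$$\varphi(s)=\mathrm e^{\Gamma(s)}+O(s\tau),\qquad\mathrm{Re}\,\Gamma(s)\le-s^2/4 .$$

Let $Q(s)=\sum_{k=3}^{r+1}\kappa_k(W)(\mathrm is)^k/k!$. By (5.5), Lemma 3.3(a) and Taylor's formula,

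$$|\Gamma(s)+s^2/2-Q(s)|\le C(N^{-r/2}+\tau)(s^2+s^{L+2}).$$

Since $\gamma$ is small, $|Q(s)|\le s^2/4$ in our range.

Give $\kappa_k(W)$ the weight $k-2$. By Lemma 3.3(a), every fixed monomial of weight at least $r$ is $O(N^{-r/2}+\tau)$. Both $Q^r$ and $\sum_{j<r}(Q^j/j!-\pi_j)$ consist of such monomials. Finally,

$$\Big|\mathrm e^Q-\sum_{j<r}Q^j/j!\Big|\le|Q|^r\mathrm e^{|Q|}.$$

These estimates give $|\mathrm e^{\Gamma(s)}-\varphi_r(s)|\le C(N^{-r/2}+\tau)s\,\mathrm e^{-s^2/8}$, and the lemma follows. □

*Proof of Lemma 3.5.* Denote the index in the statement by $l_0$, so that $l_0\le\theta/\gamma$. Put

$$J=\lceil R^{13}\rceil,\qquad\eta=m^{-\theta}(1+\alpha_n/\omega_{l_0})+m^{1-p/2}.$$

Note that $R^{-L}\le\eta$. It suffices to prove the bound $CR^5\eta$.

*Step 1. A recursion.* For each $1\le l\le l_0$, apply Lemma 3.2 with $v=\omega_lR^{-4}(N/m)^{1/2}$. We obtain an interval of at least $N/R$ integers on which

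$$a_i=\pm\omega_lR^{-4}m^{-1/2}(1+o(1)),\tag{5.6}$$

with constant sign. These intervals are disjoint, because consecutive levels differ by the factor $R$. In the $l$th interval choose $LJ$ disjoint subintervals of length $3m$, called *zones*. This is possible since $3mLJ\le N/R$. For each $0\le d<L$, give $J$ of them the label $(l,d)$.

For a function $G$ of finitely many $e_i$, define

$$\|G\|_*=\sup|G|+m^{1/2}\max_i\mathrm{Lip}_i(G),\qquad F_G(y)=E[G\,1(W\le y)],$$

where $\mathrm{Lip}_i$ is the Lipschitz constant in coordinate $i$. The norm $\|\cdot\|_*$ is submultiplicative. Let $\mathcal G_d$ consist of the functions that involve no variable from a zone with second label at least $d$. For $0\le l\le l_0$ and $0\le d\le L$, put

$$D_{l,d}=\sup\big\{\|\mathcal HF_G*\rho_{\omega_l}\|:\ G\in\mathcal G_d,\ \|G\|_*\le1\big\}.$$

Clearly $D_{l,d}\le C$. Also $D_{0,d}=0$, because $\tilde\rho*\rho=\rho$. We shall prove that

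$$D_{l,d}\le4D_{l-1,d}+CR^{-1}D_{l,d+1}+CR^5\eta,\qquad l\ge1,\ d<L.\tag{5.7}$$

Since $l_0$ is bounded, iteration in $l$ then gives

$$\max_lD_{l,d}\le CR^{-1}\max_lD_{l,d+1}+CR^5\eta.$$

Iteration in $d$ gives $D_{l_0,0}\le C(R^{-L}+R^5\eta)$. Taking $G=1$ proves the lemma.

*Step 2. A one-sided inequality.* Fix $l,d$ and write $\omega=\omega_l$. Let $G\in\mathcal G_d$ be nonnegative, with $\|G\|_*\le1$. For the $j$th zone with label $(l,d)$, define:

- $Z_j$, the sum of $a_ie_i$ over the zone;
- $U_j$, the sum of $m^{-1/2}e_i$ over its middle third;
- $T_j=\chi_{1/2}(U_j)-E\chi_{1/2}(U_j)$.

Let $P_\omega(y)=\int_{-\infty}^y\rho_\omega$, and put

$$\nu(y)=\frac1J\sum_{j=1}^JE\big[T_j\,G\,P_\omega(y-W+Z_j)\big].$$

The variable $T_j$ is centered, nondecreasing and $m^{-1/2}$-Lipschitz in each of its $m$ coordinates. The function $-GP_\omega(y-W+Z_j)$ involves no variable in the $j$th zone. Since $G\ge0$ and $\rho\ge0$, its partial derivatives are almost everywhere at least

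$$-m^{-1/2}-C\alpha_nN^{-1/2}/\omega.$$

Lemma 5.2(b) therefore gives $\nu(y)\ge-Cu(m)(1+\alpha_n/\omega)$.

The function $\mathcal L\nu$ is obtained by replacing $P_\omega$ with $\mathcal LP_\omega$, which is bounded and $C/\omega_0$-Lipschitz. As $N^{-1/2}/\omega_0\le m^{-1/2}$, Lemma 5.2(a) gives $\|\mathcal L\nu\|\le Cu(m)$. Hence

$$\mathcal H\nu(y)\ge-C\eta\qquad\text{for all }y.\tag{5.8}$$

*Step 3. Expansion of $\nu$.* Put

$$\zeta_j=\chi_{R^{-3}}(Z_j/\omega),\qquad\Xi_k=\frac1J\sum_{j=1}^JT_j\zeta_j^k,\qquad\lambda=E\Xi_1 .$$

By (5.6) and Lemma 5.3(a),

$$P(Z_j\ne\omega\zeta_j)\le C(R^{-L}+m^{1-p/2})\le C\eta.$$

We have $\omega^k\|P_\omega^{(k)}\|\le C_k$ and $(F_G*\rho_\omega)(y)=E[GP_\omega(y-W)]$. Taylor's formula thus gives, uniformly in $y$,

$$\nu=\sum_{k<L}\frac{\omega^k}{k!}(F_{G\Xi_k}*\rho_\omega)^{(k)}+O(\eta).\tag{5.9}$$

We next show that

$$|\lambda|\ge cR^{-4}.\tag{5.10}$$

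Let $U_j'$ be the sum of $m^{-1/2}e_i$ over the outer thirds of the zone. By (5.6) and Lemma 5.1, $R^4\zeta_j=\pm(U_j+U_j')+o(1)$ in $L^1$, uniformly in $j$ and with the same sign for all $j$. Lemma 5.2(a) gives

$$|ET_jU_j'|\le2m^{-1}\sum_{q=1}^mu(q)=o(1).$$

On the other hand, $EU_j^2\ge c$ by (A2), and $E|U_j|^3\le C$. Hence $ET_jU_j=E[U_j\chi_{1/2}(U_j)]\ge c$. This proves (5.10).

Apart from $\lambda$, the factors $\Xi_k$ are small. With the sign of (5.6), the variables $T_j$, $\pm\zeta_j$ and $(1+T_j)(1\pm\zeta_j)$ are bounded nondecreasing functions of the $j$th zone. Each of these three families is NA. By Lemma 5.1, $\Xi_0$ and $\Xi_1-\lambda$ are $O(J^{-1/2})=O(R^{-13/2})$ in every $L^q$ with $q<\infty$. Define

$$\Theta_0=\chi_{R^{-6}}(\Xi_0),\qquad\Theta_1=\chi_{R^{-6}}(\Xi_1-\lambda),\qquad\Theta_k=\Xi_k\quad(2\le k<L).$$

Markov's inequality with a high moment shows that the two clippings have $L^1$ error $O(R^{-L})$.

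Since the zones are disjoint, $m^{1/2}\mathrm{Lip}_i(\Theta_k)\le C/J$ for $k=0,1$. Also $\|T_j\|_*\le2$ and $\|\zeta_j\|_*\le CR^{-3}$. Consequently

$$G\Theta_k\in\mathcal G_{d+1},\qquad\|G\Theta_k\|_*\le CR^{-6}\qquad(0\le k<L),\tag{5.11}$$

and (5.9) becomes

$$\nu=\lambda\omega(F_G*\rho_\omega)'+\sum_{k<L}\frac{\omega^k}{k!}(F_{G\Theta_k}*\rho_\omega)^{(k)}+O(\eta).\tag{5.12}$$

*Step 4. Passing to the next resolution.* For bounded $f$ we have $f*\rho_\omega=f*\rho_\omega*\tilde\rho_\omega$. Therefore

$$\omega^k\|(f*\rho_\omega)^{(k)}\|\le C_k\|f*\rho_\omega\|.$$

Apply $\mathcal H$ to (5.12), and use this inequality together with (5.8) and (5.11). The function $f_G=\mathcal HF_G*\rho_\omega$ then satisfies

$$\lambda\omega f_G'\ge-C(\eta+R^{-6}D_{l,d+1}).$$

By (5.10), the derivative of either $f_G$ or $-f_G$ is everywhere at least

$$-CR^4\omega^{-1}(\eta+R^{-6}D_{l,d+1}).$$

Moreover, $\|f_G*\rho_{\omega_{l-1}}\|\le D_{l-1,d}$, because $\rho_\omega$ is a probability density. Lemma 3.1 at the scale $\omega_{l-1}=R\omega$ yields

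$$\|f_G\|\le2D_{l-1,d}+CR^5\eta+CR^{-1}D_{l,d+1}.$$

A general $G$ is the difference of its positive and negative parts, each of which belongs to $\mathcal G_d$ and has norm at most $\|G\|_*$. This proves (5.7), and with it the lemma. □
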